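\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mbf}{\mathbf}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbJ}{\mathbb{J}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Noiseless coherent feedback $H^\infty$ control of quantum linear systems
in the disturbance feedforward configuration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far feedback can attenuate a disturbance acting on a
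linear quantum plant if no excess noise is tolerated at the controlled output.
The plant may be passive or active. It is assumed to be in the disturbance
feedforward configuration, with no loss channels and no zeros on the imaginary
axis. The mean photon number of the output must be at most $\gamma^2$ times
that of the disturbance, plus a constant; the noise term of the standard theory,
which grows linearly in time, is excluded. The answer is a threshold $\gamma_0$
obtained from five Lyapunov equations. If $\gamma_0<1$, every level
$\gamma>\gamma_0$ is achieved by a physically realizable linear controller with
at most three times as many oscillators as the plant. If $\gamma<\gamma_0$ or
$\gamma_0>1$, every causal stabilizing controller, including nonlinear,
time-varying and measurement-based ones, needs a noise term whose rate exceeds a
positive constant independent of the controller. For passive plants,
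measurement feedback that displaces a vacuum field cannot noiselessly improve on
the open loop, whereas coherent feedback noiselessly approaches the best level
of all controllers. For active plants, an example shows that $\gamma_0$ can
exceed the standard $H^\infty$ optimum by any factor.

\medskip\noindent
\emph{Key words:} Quantum linear control systems; $H^\infty$ control; quantum
noise; Lyapunov equations; fundamental limits.
\end{abstract}

\section{Introduction}

Optical cavities, parametric amplifiers, superconducting resonators and
optomechanical devices are commonly modeled as quantum linear systems
\cite{GZ00,NY17}. In coherent feedback, an output field of such a device is
processed by a second quantum system and returned to it without being measured.
A basic task for the loop is to keep an unwanted beam away from a protected
output. However, an active plant or controller turns vacuum fluctuations into
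real photons. For a detector or a qubit placed at that output, these photons can
be as harmful as the disturbance itself.

Coherent feedback $H^\infty$ control goes back to Ref.~\cite{YK03}. Its general
form, with a solution by two algebraic Riccati equations (AREs), is due to
James, Nurdin and Petersen \cite{JNP08}. Passive systems were treated in
Ref.~\cite{MP11}, direct couplings in Ref.~\cite{ZJ11}, and an experiment was
reported in Ref.~\cite{Mabuchi08}. Ref.~\cite{JG10} gives dissipation
inequalities that certify the gain of a nonlinear loop. Recently, Zhang and
Petersen \cite{ZP26} studied the disturbance feedforward configuration. They
observed that the drift matrices of the two AREs are mirror images of each
other, and used the method of Ref.~\cite{P89} to obtain design conditions in
terms of four Lyapunov equations. Their paper is the starting point of the
present one.

The performance inequality of Ref.~\cite{JNP08} contains a noise term $\mu_2t$
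whose size is left free. Consequently the attenuation level depends only on the
mean dynamics, and a classical controller attains the same level as a quantum
one. One way to restrain the noise is to limit the number of vacuum inputs of
the controller \cite{VP17,TVP22}. The examples of Ref.~\cite{ZP26} follow this
route and point to a trade-off between realizability and attenuation. The number
of inputs, though, does not say how much noise reaches the output. Another way
is to add an LQG cost \cite{NJP09,CDZL17}, which in those works leads to
nonconvex problems treated numerically. Passive loops generate no photons
\cite{MP11}, but for active plants the level that can be reached without noise
does not appear to be known, even for linear controllers.

This paper finds that level for the plants of Ref.~\cite{ZP26}, under the same
assumption on imaginary zeros and with respect to all causal stabilizing
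controllers. One further Lyapunov equation determines the second moments $\Pi$
that the plant must have when its protected output is in the vacuum state.
Theorem~\ref{thm:main} shows that the best noiseless level $\gamma_0$ is set by
the margin with which $\Pi$ satisfies the uncertainty relation. If $\gamma_0<1$,
every level above it is achieved by a linear coherent controller that makes the
whole loop passive. Below $\gamma_0$, and at every level if $\gamma_0>1$, there
is a positive noise floor common to all controllers. Theorem~\ref{thm:passive}
treats passive plants and separates coherent feedback from measurement feedback
that acts by displacement, however the record is processed. Advantages of
coherent over linear measurement feedback were found for other objectives in
Refs.~\cite{HM12,Y14}.

Several known ideas enter the proofs. The controller purifies the state of the
plant, as does the coherent quantum absorber of Ref.~\cite{SRZ12} in an
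open-loop cascade; see also Ref.~\cite{KY12} for pure Gaussian steady states.
Our test matrix has the form of a Pick matrix of bitangential interpolation
\cite{BGR90}. The obstruction for $\gamma_0>1$ is a form of the amplifier noise
limit \cite{Caves82}.

Section~\ref{sec:QLS} fixes the model. Section~\ref{sec:general} formulates and
solves the problem for general plants, and Section~\ref{sec:passive} deals with
passive ones. Three examples are given in Section~\ref{sec:examples}, and
Section~\ref{sec:conclusions} concludes.

\textit{Notation.} We write $\imath=\sqrt{-1}$ and
$\bbJ=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. For an array
$X$ of numbers or operators, $X^\#$ is the entrywise adjoint and
$X^\dag=(X^\#)^\top$. The symbols $\re$ and $\im$ act entrywise. A rational
matrix is \emph{stable} (\emph{anti-stable}) if all its poles lie in the open
left (right) half plane, and $X^\sim(s)=X(-s^*)^\dag$. For strictly proper $X,Y$
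put $(X,Y)=\frac1{2\pi}\int X(\imath\omega)Y(\imath\omega)^\dag d\omega$. This
vanishes if one of them is stable and the other anti-stable. The norm of a
function of time is its $L^2$ norm.

\section{Quantum linear systems}\label{sec:QLS}

We describe $n$ oscillators by their $2n$ quadratures $\mbf x$, and a field by
its annihilation operators $\mbf b$, with
\begin{equation}\label{eq:CCR}
[\mbf x,\mbf x^\top]=\imath\bbJ,\qquad
[\mbf b(t),\mbf b(r)^\dag]=\delta(t-r)I,\qquad
[\mbf b(t),\mbf b(r)^\top]=0 .
\end{equation}
Let $\mbf b(f)=\int f(t)^\dag\mbf b(t)dt$. In a state $\Omega$, the mean number
of photons in $[0,\tau]$ is
$\av{\mbf N_b(\tau)}=\int_0^\tau\|\mbf b(t)\Omega\|^2dt$. When it is finite,
$t\mapsto\mbf b(t)\Omega$ is a square integrable vector-valued function on
$[0,\tau]$. By Eq.~\eqref{eq:CCR},
\begin{equation}\label{eq:creation}
\|\mbf b(f)^*\Omega\|^2=\|f\|^2+\|\mbf b(f)\Omega\|^2 .
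\end{equation}

The Hamiltonian $\frac12\mbf x^\top\mathbb H\mbf x$ and the coupling
$\mbf L=\Lambda\mbf x$ give the equations
\begin{equation}\label{eq:sys}
\dot{\mbf x}=\bbA\mbf x+G\mbf b+G^\#\mbf b^\#,\qquad
\mbf b_{\rm out}=\Lambda\mbf x+\mbf b,
\end{equation}
where $G=-\imath\bbJ\Lambda^\dag$ and $\bbA=\bbJ\mathbb H+\re(G\Lambda)$. A
system \eqref{eq:sys} with real $\bbA$ arises in this way if and only if it
satisfies the physical realizability conditions \cite{JNP08}
\begin{equation}\label{eq:PR}
\bbA\bbJ+\bbJ\bbA^\top+2\im(GG^\dag)=0,\qquad \Lambda=-\imath G^\dag\bbJ .
\end{equation}

A \emph{passive} system involves annihilation operators only. With two groups of
inputs it reads
\begin{equation}\label{eq:passive}
\dot{\mbf a}=A\mbf a+B_1\mbf w+B_2\mbf v,\qquad
\mbf z=-B_2^\dag\mbf a+\mbf v,\qquad
\tilde{\mbf u}=-B_1^\dag\mbf a+\mbf w,
\end{equation}
where $[\mbf a,\mbf a^\dag]=I$ and $B=[B_1\ B_2]$ satisfies
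\begin{equation}\label{eq:PRpassive}
A+A^\dag+BB^\dag=0 .
\end{equation}
Under Eq.~\eqref{eq:PRpassive}, $A$ is Hurwitz if $(A,B)$ is controllable, and
the controllability Gramian is then $I$.

We close the section with an identity. Assume Eq.~\eqref{eq:PRpassive}, and let
$Z=C(sI-A)^{-1}B+[0\ I]$ with $C$ arbitrary. Writing
$BB^\dag=(sI-A)-(sI+A^\dag)$ gives
\begin{equation}\label{eq:split}
(sI-A)^{-1}BZ^\sim=(sI-A)^{-1}(B_2+C^\dag)-(sI+A^\dag)^{-1}C^\dag .
\end{equation}
If $A$ is Hurwitz and $C=-B_2^\dag$, this function is anti-stable, and it
follows from it that $ZZ^\sim=I$.

\section{Noiseless coherent feedback $H^\infty$ control: the general case}
\label{sec:general}

\subsection{Problem formulation}

The plant has $n$ oscillators, $l$ disturbance fields $\mbf w$ and $k$ control
fields $\mbf u$:
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot{\mbf x}&=\bbA\mbf x+G_1\mbf w+G_1^\#\mbf w^\#+G_2\mbf u+G_2^\#\mbf u^\#,\\
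\mbf y&=\Lambda_1\mbf x+\mbf w,\qquad \mbf z=\Lambda_2\mbf x+\mbf u .
\end{aligned}
\end{equation}
It satisfies Eq.~\eqref{eq:PR} with $G=[G_1\ G_2]$, so it has no other channels.
It need not be stable. The controller receives $\mbf y$ and produces $\mbf u$,
and $\mbf z$ is the protected output. This is the plant of Ref.~\cite{ZP26},
with its unitary scattering matrices absorbed into $\mbf w$ and $\mbf u$.
Eliminating $\mbf u$ gives
\begin{equation}\label{eq:inverse}
\dot{\mbf x}=\bbA_x\mbf x+G_1\mbf w+G_1^\#\mbf w^\#+G_2\mbf z+G_2^\#\mbf z^\#,
\qquad \bbA_x=\bbA-2\re(G_2\Lambda_2).
\end{equation}
We use the standing assumption of Ref.~\cite{ZP26}.

\medskip\noindent
\textbf{Assumption A.} The matrix $\bbA_x$ has no eigenvalue on the imaginary
axis.
\medskip

The controllers to be constructed also have the form used there, namely
\begin{equation}\label{eq:controller}
\begin{aligned}
\dot{\mbf x}_K&=\bbA_K\mbf x_K+G_{K1}\mbf y+G_{K1}^\#\mbf y^\#
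 +G_{K2}\mbf v+G_{K2}^\#\mbf v^\#,\\
\mbf u&=\Lambda_{K2}\mbf x_K+\mbf v,\qquad
\tilde{\mbf u}=\Lambda_{K1}\mbf x_K+\mbf y .
\end{aligned}
\end{equation}
Here $\mbf v$ is in the vacuum state and $\tilde{\mbf u}$ is discarded.

The lower bound applies to a much larger class. Consider any closed loop, in the
Heisenberg picture, on a Hilbert space $\mathfrak F\otimes\mathfrak K$. Here
$\mathfrak F$ is the Fock space of $\mbf w$. The separable space $\mathfrak K$
carries $\mbf x(0)$, the controller, its noise sources and its measuring
devices. After purification, their initial state is a vector
$\psi\in\mathfrak K$. For $\beta\in L^2$ let $|\beta\rangle$ be the coherent
state with $\mbf w(t)|\beta\rangle=\beta(t)|\beta\rangle$, and put
$\Omega_\beta=|\beta\rangle\otimes\psi$. Commutators are needed only in the weak
form
\[
\av{[X,Y]}=\av{X^*\Omega_\beta,Y\Omega_\beta}-\av{Y^*\Omega_\beta,X\Omega_\beta}.
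\]

\begin{defn}\label{def:admissible}
A controller is \emph{admissible} if, for every $\beta\in L^2$, the vector
$\Omega_\beta$ is in the domains of $\mbf x(t)$, $\mbf z(g)$ and $\mbf z(g)^*$
for compactly supported $g\in L^2$, and the following hold.
\begin{itemize}
\item[\textbf{C1}] Eq.~\eqref{eq:inverse} holds on $\Omega_\beta$ in integrated
form.
\item[\textbf{C2}] The operators $\mbf x(t)$ and the field $\mbf z$ satisfy
Eq.~\eqref{eq:CCR}.
\item[\textbf{C3}] For each $t$, the three families $\{\mbf x(t)\}$,
$\{\mbf z(r),\mbf z(r)^\#:r<t\}$ and $\{\mbf w(r),\mbf w(r)^\#:r>t\}$ commute
with one another.
\item[\textbf{C4}] $\av{\mbf x(t)^\top\mbf x(t)}$ grows at most polynomially in
$t$.
\end{itemize}
\end{defn}

Condition \textbf{C4} is a weak stability requirement. Conditions \textbf{C2}
and \textbf{C3} express unitarity, causality and the fact that $\mbf z$ leaves
the network. They are standard properties of quantum stochastic evolutions
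\cite{HP84,GZ00}. Neither linearity, time invariance nor finite order is
assumed, and measurement feedback is included through its unitary dilation.

\begin{defn}\label{def:gain}
An admissible controller has \emph{gain $\gamma$ with noise flux $\lambda\ge0$}
if there is a constant $c_0$ such that, in the state $\Omega_\beta$,
\begin{equation}\label{eq:perf}
\av{\mbf N_z(\tau)}\le\gamma^2\av{\mbf N_w(\tau)}+\lambda\tau+c_0
\qquad\text{for all }\tau\ge0,\ \beta\in L^2 .
\end{equation}
It is \emph{noiseless} at level $\gamma$ if this holds with $\lambda=0$.
\end{defn}

Here $\av{\mbf N_w(\tau)}=\int_0^\tau|\beta|^2dt$. Eq.~\eqref{eq:perf} is the
normally ordered form of the objective in Ref.~\cite{JNP08}. A stable linear
loop whose mean dynamics have $H^\infty$ norm below $\gamma$ satisfies it, with
$\lambda$ equal to the stationary photon flux of $\mbf z$ under vacuum input.

\subsection{The main result}

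Let $P_s$ and $P_a$ be the spectral projections of $\bbA_x$ for the left and the
right half plane. They are real, and are polynomials in $\bbA_x$. Put
\[
\Gamma(t)=e^{\bbA_xt}P_s\quad(t>0),\qquad \Gamma(t)=-e^{\bbA_xt}P_a\quad(t<0),
\]
and define the Gramians
\begin{equation}\label{eq:gramians}
\begin{aligned}
U&=\int_0^\infty\Gamma G_1G_1^\dag\Gamma^\top dt,&\qquad
V&=\int_0^\infty\Gamma G_2G_2^\dag\Gamma^\top dt,\\
T&=\int_{-\infty}^0\Gamma G_1G_1^\dag\Gamma^\top dt,&
S&=\int_{-\infty}^0\Gamma G_2G_2^\dag\Gamma^\top dt .
\end{aligned}
\end{equation}
Each is the solution of a Lyapunov equation on the range of $P_s$ or $P_a$. They
correspond to the four matrices of Ref.~\cite{ZP26}, with the complex matrices
$G_jG_j^\dag$ in place of $\mathbb B_j\mathbb B_j^\top=2\re(G_jG_j^\dag)$.

The fifth Lyapunov equation is
\begin{equation}\label{eq:lyap}
\bbA_x\Pi+\Pi\bbA_x^\top+G_1G_1^\dag-G_2G_2^\dag=0 .
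\end{equation}
Let $\mathcal L$ be the set of its Hermitian solutions with
$\im\Pi=\frac12\bbJ$. For such $\Pi$, the imaginary part of Eq.~\eqref{eq:lyap}
follows from Eq.~\eqref{eq:PR}. Hence $\mathcal L$ is a single point if no two
eigenvalues of $\bbA_x$ sum to zero. In general it is an affine set, possibly
empty. The diagonal blocks of any solution of Eq.~\eqref{eq:lyap} are uniquely
determined:
\begin{equation}\label{eq:blocks}
P_s\Pi P_s^\top=U-V,\qquad P_a\Pi P_a^\top=S-T .
\end{equation}
For $\gamma>0$ define
\begin{gather}
\Pi_\gamma=\Pi-(1-\gamma)(S+U)-(\gamma^{-1}-1)(T+V),\label{eq:Pigamma}\\
\gamma_0=\inf\{\gamma>0:\ \Pi_\gamma\ge0\text{ for some }\Pi\in\mathcal L\},
\label{eq:gamma0}
\end{gather}
with $\inf\emptyset=\infty$. The matrix $\Pi_\gamma$ increases with $\gamma$.
Its diagonal blocks are $\gamma U-V/\gamma$ and $\gamma S-T/\gamma$, and its
off-diagonal blocks are those of $\Pi$. Finally, let
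$\mathcal C\subseteq\mathbb C^{2n}$ be the controllable subspace of
$(\bbA_x,[G_1\ G_2])$, and let $m=\dim\mathcal C$. Note that $\mathcal C$ is the
range of $S+T+U+V$.

\begin{thm}\label{thm:main}
Let the plant \eqref{eq:plant} satisfy Assumption A.
\begin{itemize}
\item[(i)] If $\gamma_0<\min\{\gamma,1\}$, there is a physically realizable
controller \eqref{eq:controller}, with at most $2m-n\le3n$ oscillators, that is
noiseless at level $\gamma$. The closed loop is Hurwitz stable, and passive in
suitable canonical coordinates. For initial states with finite second moments,
Eq.~\eqref{eq:perf} holds with $\lambda=0$ for every state of the field $\mbf w$,
coherent or not.
\item[(ii)] For every $\sigma\in(0,\gamma_0)$ there is a constant $c>0$,
depending only on the plant and on $\sigma$, such that every admissible
controller with gain $\gamma$ and noise flux $\lambda$ satisfies
\begin{equation}\label{eq:floor}
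\min\{\gamma,1\}+c\sqrt\lambda\ \ge\ \sigma .
\end{equation}
\end{itemize}
In particular, if $\gamma_0<1$, then $\gamma_0$ is the infimum of the noiseless
levels of all admissible controllers. If $\gamma_0>1$, no admissible controller
is noiseless at any level.
\end{thm}

The two parts are proved in the next two subsections.

\subsection{Construction of the controller}

We design the closed loop first and extract the controller afterwards. The
following lemma says when this is possible.

\begin{lem}\label{lem:embed}
Consider a passive system \eqref{eq:passive} with $N$ oscillators. Suppose that
$E\in\mathbb C^{2n\times N}$ satisfies
\begin{equation}\label{eq:embed}
E(A+B_2B_2^\dag)=\bbA_xE,\qquad EB_1=G_1,\qquad EB_2=G_2,
\end{equation}
and $\im(EE^\dag)=\frac12\bbJ$. Then the system is the interconnection of the
plant \eqref{eq:plant} with a physically realizable controller
\eqref{eq:controller} having $N-n$ oscillators.
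\end{lem}

\begin{proof}
Put $\mbf x=E\mbf a+E^\#\mbf a^\#$. Then
$[\mbf x,\mbf x^\top]=2\imath\im(EE^\dag)=\imath\bbJ$. By completing a
symplectic basis, choose canonical quadratures $\mbf x_K$ of $N-n$ oscillators
that commute with $\mbf x$. In the coordinates $(\mbf x,\mbf x_K)$ the system
has the form \eqref{eq:sys}, and Eq.~\eqref{eq:PR} holds with
$\diag(\bbJ,\bbJ)$ in place of $\bbJ$. Its input matrices are
$\left[\begin{smallmatrix}G_j\\G_{Kj}\end{smallmatrix}\right]$ for some
$G_{Kj}$. Its output matrices are therefore $[\Lambda_j\ \Lambda_{Kj}]$, with
$\Lambda_{Kj}=-\imath G_{Kj}^\dag\bbJ$. Define
$\mbf u=\Lambda_{K2}\mbf x_K+\mbf v$ and $\mbf y=\Lambda_1\mbf x+\mbf w$. All
output equations in \eqref{eq:plant} and \eqref{eq:controller} then hold.

Since $\dot{\mbf a}=(A+B_2B_2^\dag)\mbf a+B_1\mbf w+B_2\mbf z$,
Eq.~\eqref{eq:embed} gives Eq.~\eqref{eq:inverse}, and hence
Eq.~\eqref{eq:plant}. Thus the drift matrix has the form
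\[
\begin{bmatrix}\bbA&2\re(G_2\Lambda_{K2})\\X&\bbA_K\end{bmatrix},
\qquad \re(G_2\Lambda_{K2})=\im(G_2G_{K2}^\dag)\bbJ .
\]
In the $(2,1)$ block of Eq.~\eqref{eq:PR} the terms containing $G_2$ cancel,
leaving $X\bbJ+2\im(G_{K1}G_1^\dag)=0$. So $X=2\re(G_{K1}\Lambda_1)$, which means
that $\mbf x$ and $\mbf w$ drive $\mbf x_K$ only through $\mbf y$, as in
Eq.~\eqref{eq:controller}. The $(2,2)$ block of Eq.~\eqref{eq:PR} is the
realizability condition of the controller.
\end{proof}

\begin{lem}\label{lem:range}
If $\gamma>\gamma_0$, there is $\Pi\in\mathcal L$ such that $\Pi_\gamma\ge0$ and
the range of $\Pi_\gamma$ is $\mathcal C$.
\end{lem}

\begin{proof}
Choose $\gamma'<\gamma$ and $\Pi\in\mathcal L$ with $\Pi_{\gamma'}\ge0$. Then
$\Pi_\gamma\ge\Pi_\gamma-\Pi_{\gamma'}$, which dominates a positive multiple of
$S+T+U+V$. So the range contains $\mathcal C$. If $p\perp\mathcal C$, then
$p^\dag P_s\Pi_\gamma P_s^\top p=p^\dag(\gamma U-V/\gamma)p=0$, and positivity
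gives $\Pi_\gamma P_s^\top p=0$. Likewise $\Pi_\gamma P_a^\top p=0$. Hence
$\Pi_\gamma p=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $\gamma_1$ with $\gamma_0<\gamma_1<\min\{\gamma,1\}$, and take $\Pi$ from
Lemma~\ref{lem:range} at level $\gamma_1$. Write $\Phi_j=(sI-\bbA_x)^{-1}G_j$.

\emph{Step 1: an auxiliary passive system.} Put
\[
D=\gamma_1^{1/2}P_s+\gamma_1^{-1/2}P_a,\qquad
\hat G_1=DG_1,\qquad \hat G_2=D^{-1}G_2 .
\]
Checking the four blocks separately shows that
\begin{equation}\label{eq:scaled}
\bbA_x\Pi_{\gamma_1}+\Pi_{\gamma_1}\bbA_x^\top
+\hat G_1\hat G_1^\dag-\hat G_2\hat G_2^\dag=0 .
\end{equation}
As $D^{\pm1}$ are polynomials in $\bbA_x$, the controllable subspace of
$(\bbA_x,[\hat G_1\ \hat G_2])$ is again $\mathcal C$. Factor
$\Pi_{\gamma_1}=\hat E\hat E^\dag$, where $\hat E$ has $m$ independent columns
spanning $\mathcal C$. The equations
\[
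\hat E\hat B_j=\hat G_j,\qquad
\hat E(\hat A+\hat B_2\hat B_2^\dag)=\bbA_x\hat E
\]
define a controllable pair $(\hat A,\hat B)$. By Eq.~\eqref{eq:scaled} it
satisfies Eq.~\eqref{eq:PRpassive}, so $\hat A$ is Hurwitz. Let
\[
\hat Z=[\hat F\ \hat R]=-\hat B_2^\dag(sI-\hat A)^{-1}\hat B+[0\ I],\qquad
\hat\Xi=\hat E(sI-\hat A)^{-1}\hat B .
\]
Then $\hat Z\hat Z^\sim=I$, $(\hat\Xi,\hat\Xi)=\Pi_{\gamma_1}$, and
$\hat\Xi=[D\Phi_1\ \,0]+D^{-1}\Phi_2\hat Z$. The function $\hat\Xi$ is stable.
By Eq.~\eqref{eq:split}, the function
$\hat\Xi\hat Z^\sim=D\Phi_1\hat F^\sim+D^{-1}\Phi_2$ is anti-stable.

Define $F=\gamma_1\hat F$, so that $\|F\|_\infty\le\gamma_1$. We have
\[
\begin{aligned}
P_a(\Phi_1+\Phi_2F)&=\gamma_1^{1/2}P_a(D\Phi_1+D^{-1}\Phi_2\hat F),\\
P_s(\Phi_1F^\sim+\Phi_2)&=\gamma_1^{1/2}P_s(D\Phi_1\hat F^\sim+D^{-1}\Phi_2).
\end{aligned}
\]
Since $P_s\Phi_j$ is stable and $P_a\Phi_j$ is anti-stable, it follows that
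\begin{equation}\label{eq:interp}
\Phi_1+\Phi_2F\ \text{ is stable},\qquad
\Phi_1F^\sim+\Phi_2\ \text{ is anti-stable}.
\end{equation}

\emph{Step 2: the path of the vacuum input.} Write
$F=C_F(sI-\hat A)^{-1}\hat B_1$. Since $\hat A$ is Hurwitz and
$\|F\|_\infty<1$, the strict bounded real lemma \cite{PAJ91,ZDG96} provides a
Hermitian solution of
\begin{equation}\label{eq:ARE}
\hat AY+Y\hat A^\dag+\hat B_1\hat B_1^\dag+YC_F^\dag C_FY=0 .
\end{equation}
Then $R_0=I-C_F(sI-\hat A)^{-1}YC_F^\dag$ satisfies $FF^\sim+R_0R_0^\sim=I$.

The anti-stable part of $\Phi_2R_0$ has degree at most
$m_a=\dim P_a\mathcal C$. Take a minimal realization $C_0(sI-A_0)^{-1}B_0$ of
it, normalized so that $A_0+A_0^\dag=B_0B_0^\dag$. Put
$\Theta=I-B_0^\dag(sI+A_0^\dag)^{-1}B_0$, or $\Theta=I$ if that part is zero.
Then $\Theta$ is stable, $\Theta\Theta^\sim=I$, and
\[
(sI-A_0)^{-1}B_0\Theta=(sI+A_0^\dag)^{-1}B_0 .
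\]
Hence $\Phi_2R_0\Theta$ is stable. Define
\[
Z=[F\ \ R_0\Theta],\qquad \Xi=[\Phi_1\ \,0]+\Phi_2Z .
\]
We have $ZZ^\sim=I$ and $Z(\infty)=[0\ I]$. By Eq.~\eqref{eq:interp}, $\Xi$ is
stable and $\Xi Z^\sim=\Phi_1F^\sim+\Phi_2$ is anti-stable.

\emph{Step 3: the closed loop.} Take a minimal realization
\[
\begin{bmatrix}\Xi\\Z\end{bmatrix}
=\begin{bmatrix}E\\C\end{bmatrix}(sI-A)^{-1}B
+\begin{bmatrix}0&0\\0&I\end{bmatrix}
\]
with controllability Gramian $I$. Then $A$ is Hurwitz, Eq.~\eqref{eq:PRpassive}
holds, and $EE^\dag=(\Xi,\Xi)$. The same function is realized by cascading
$\Theta$, $[F\ R_0]$ and $[\Phi_1\ \Phi_2]$. These have at most $m_a$, $m$ and
$m-m_a$ stable modes. As the function is stable, the order $N$ of the minimal
realization is at most $2m$.

Neither $\Xi Z^\sim$ nor $ZZ^\sim$ has a pole in the left half plane. By
Eq.~\eqref{eq:split}, both $E$ and $C$ therefore annihilate
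$(sI-A)^{-1}(B_2+C^\dag)$. Observability gives $C=-B_2^\dag$. Thus $Z$ is the
transfer matrix from $(\mbf w,\mbf v)$ to $\mbf z$ of a passive system
\eqref{eq:passive}.

Next consider the identity $(sI-\bbA_x)\Xi=[G_1\ 0]+G_2Z$. At $s=\infty$ it gives
$EB=[G_1\ G_2]$. Its strictly proper part reads
$(EA-\bbA_xE+G_2B_2^\dag)(sI-A)^{-1}B=0$. By controllability,
Eq.~\eqref{eq:embed} holds.

It remains to show that $EE^\dag=\Pi$. By Eqs.~\eqref{eq:PRpassive} and
\eqref{eq:embed}, $EE^\dag$ solves Eq.~\eqref{eq:lyap}, so it has the diagonal
blocks \eqref{eq:blocks}. Moreover,
\[
(\Xi,\Xi)=(\Phi_1,\Phi_1)+(\Phi_2,\Phi_2)+(\Phi_1,\Phi_2F)+(\Phi_2F,\Phi_1).
\]
Between $P_a$ and $P_s^\top$, each of the first three terms pairs an anti-stable
function with a stable one. Hence
$P_aEE^\dag P_s^\top=(P_a\Phi_2F,P_s\Phi_1)$. The same calculation for $\hat\Xi$
gives
\[
P_a\Pi P_s^\top=P_a\Pi_{\gamma_1}P_s^\top
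=(P_aD^{-1}\Phi_2\hat F,P_sD\Phi_1)=(P_a\Phi_2F,P_s\Phi_1).
\]
Therefore $EE^\dag=\Pi$, and Lemma~\ref{lem:embed} yields a controller with
$N-n\le2m-n$ oscillators.

\emph{Step 4: performance.} Let $\Omega$ be any state, purified if necessary, in
which $\mbf v$ is the vacuum. Then $\mbf v(t)\Omega=0$, so $\mbf z(t)\Omega$ is
the response of $F$ to $\mbf w(\cdot)\Omega$ minus
$B_2^\dag e^{At}\mbf a(0)\Omega$. Using Eq.~\eqref{eq:PRpassive} for the latter
term,
\[
\av{\mbf N_z(\tau)}^{1/2}\le\gamma_1\av{\mbf N_w(\tau)}^{1/2}
+\av{\mbf a(0)^\dag\mbf a(0)}^{1/2}.
\]
This implies Eq.~\eqref{eq:perf} with $\lambda=0$ and
$c_0=\gamma^2(\gamma^2-\gamma_1^2)^{-1}\av{\mbf a(0)^\dag\mbf a(0)}$.
\end{proof}

\begin{rem}
The number $\gamma_0$ and the transfer matrix $F$ require only linear equations
and a positivity test. The single ARE \eqref{eq:ARE} serves to complete $F$ to a
physical system. Under vacuum input the modes $\mbf a$ relax to the vacuum, so
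the plant and the controller reach a joint pure state, in which
$\av{\mbf x\mbf x^\top}=EE^\dag=\Pi$. Thus $\Pi\ge0$ is the uncertainty
relation, and Eq.~\eqref{eq:Pigamma} is that relation with a margin.
\end{rem}

\subsection{The lower bound}\label{sec:lower}

A nonlinear loop has no transfer matrix. We use instead the mean commutator of
$\mbf z$ with $\mbf w^\dag$ under a random coherent disturbance. The gain bounds
this commutator from above, while the plant bounds it from below unless the
output is noisy.

Fix an admissible controller satisfying Eq.~\eqref{eq:perf}. Extend $\mbf w$ and
$\mbf z$ to $t<0$ by two independent fields that interact with nothing. The
extension of $\mbf z$ is in the vacuum state and that of $\mbf w$ is in a
coherent state, so $\beta$ may now be any element of $L^2(\mathbb R)$. Call a
function on $\mathbb R$ a \emph{test function} if it is bounded and decays
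exponentially at $\pm\infty$, and write $g^t=g(\cdot-t)$. By
Eqs.~\eqref{eq:perf} and \eqref{eq:creation}, the vectors $\mbf z(g)\Omega_\beta$
and $\mbf z(g)^*\Omega_\beta$ extend by continuity to test functions, and so do
the weak commutation relations.

Fix $h>0$ and finitely many test functions $f_i,g_i$, with values in
$\mathbb C^l$ and $\mathbb C^k$ respectively, such that
\begin{equation}\label{eq:unit}
\sum_i\|f_i\|^2\le1,\qquad \sum_i\|g_i\|^2\le1 .
\end{equation}
For $\chi\ge0$ and a positive integer $M$, take the disturbance
\[
\beta=\sqrt{\chi h}\,\sum_i\sum_{j=1}^M\theta_{ij}f_i^{jh},
\]
where the $\theta_{ij}$ are independent standard complex Gaussian variables. Let
$\Ex$ denote expectation over them, and put
$\Av X=\frac1M\sum_{j=1}^M\Ex X(jh)$. The symbols $o(\cdot)$ and $O(\cdot)$
refer to $M\to\infty$ with everything else fixed. With $\tau=Mh+\sqrt M$, define
\[
\mu(t)=\av{\mbf z(t)},\quad \rho(t)=\|(\mbf z(t)-\mu(t))\Omega_\beta\|,\quad
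\phi=\frac1\tau\Ex\!\int_0^\tau\!|\mu|^2dt,\quad
\nu=\frac1\tau\Ex\!\int_0^\tau\!\rho^2dt .
\]
Thus $\phi$ and $\nu$ are the coherent and the incoherent output flux. By
Eq.~\eqref{eq:perf},
\begin{equation}\label{eq:budget}
\Ex\int_0^t(|\mu|^2+\rho^2)\,dr\le\gamma^2\chi hM+\lambda t+c_0\quad(t\ge0),
\qquad \phi+\nu\le\gamma^2\chi+\lambda+o(1).
\end{equation}

For a test function $g$, let
\[
e_g(t)=\|(\mbf z(g^t)-\av{\mbf z(g^t)})\Omega_\beta\|
\le\int|g(r-t)|\rho(r)\,dr .
\]
The sum $\sum_{j=1}^M|g(r-jh)|$ is bounded uniformly in $M$, and it decays
exponentially in $r-Mh$ for $r>Mh$. By Eq.~\eqref{eq:budget}, the times $r>\tau$
thus contribute $o(1)$. The Cauchy--Schwarz inequality on $[0,\tau]$ gives
\begin{equation}\label{eq:eg}
\Av e_g\le c_g\sqrt\nu+o(1),\qquad
\sup_{0\le t\le(M+1)h}\Ex\,e_g(t)=O(\sqrt M),
\end{equation}
where $c_g$ depends only on $g$ and $h$. Subtracting means does not change
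commutators, and $\mbf w(f)-\av{\mbf w(f)}$ annihilates $\Omega_\beta$. Together
with Eq.~\eqref{eq:creation}, this yields
\begin{equation}\label{eq:comm}
|\av{[\mbf z(g^t),\mbf w(f)]}|\le\|f\|\,e_g(t),\qquad
|\av{[\mbf z(g^t),\mbf w(f)^*]}|\le\|f\|\bigl(\|g\|+e_g(t)\bigr).
\end{equation}

\begin{lem}\label{lem:response}
Let $\mathcal J=\re\Av\sum_i\av{[\mbf z(g_i^t),\mbf w(f_i^t)^*]}$. Suppose that
there are constants $\sigma$ and $c_1\ge0$ such that, for every $\chi\ge0$,
\begin{equation}\label{eq:J}
\mathcal J\ge\sigma-c_1\sqrt\nu-o(1).
\end{equation}
Then $\sigma\le\gamma+c_1\sqrt\lambda$ and
$\sigma\le1+(c_1+\sum_ic_{g_i})\sqrt\lambda$.
\end{lem}

\begin{proof}
Eqs.~\eqref{eq:unit}, \eqref{eq:eg} and \eqref{eq:comm} give
$\mathcal J\le1+\sum_ic_{g_i}\sqrt\nu+o(1)$. Taking $\chi=0$ proves the second
claim.

Now let $\chi>0$. The vector $\Omega_\beta$ is smooth in $\theta$. The norms of
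$\mbf z(g)\Omega_\beta$ and $\mbf z(g)^*\Omega_\beta$ grow at most linearly in
$|\theta|$, by Eqs.~\eqref{eq:perf} and \eqref{eq:creation}. Hence
$\av{\mbf z(g)}$ is differentiable in $\theta$, and it and its derivatives have
at most linear growth. A change of $\beta$ by $f$ is effected, up to a phase, by
$\exp(\mbf w(f)^*-\mbf w(f))$. The Wirtinger derivative is therefore
\[
\partial_{\theta_{ij}}\av{\mbf z(g)}
=\sqrt{\chi h}\,\av{[\mbf z(g),\mbf w(f_i^{jh})^*]} .
\]
Gaussian integration by parts,
$\Ex[\partial_{\theta_{ij}}X]=\Ex[\theta_{ij}^*X]$, now gives
\[
\sqrt{\chi h}\,M\mathcal J=\re\Ex\int_0^\infty g_\theta(r)^\dag\mu(r)\,dr,
\qquad g_\theta=\sum_{i,j}\theta_{ij}g_i^{jh}.
\]
As before, the times $r>\tau$ contribute $o(1)$. Since $\Ex\|g_\theta\|^2\le M$,
the rest is at most $\sqrt{M\tau\phi}$. Thus
$\mathcal J\le\sqrt{\phi/\chi}+o(1)$. By Eq.~\eqref{eq:J},
\[
\sigma\le\sqrt{\phi/\chi}+c_1\sqrt\nu+o(1)
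\le\sqrt{(\chi^{-1}+c_1^2)(\phi+\nu)}+o(1).
\]
Insert Eq.~\eqref{eq:budget} and let $M\to\infty$. The first claim follows,
because the infimum of $(\chi^{-1}+c_1^2)(\gamma^2\chi+\lambda)$ over $\chi>0$
is $(\gamma+c_1\sqrt\lambda)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose $h>0$ so small that the linear map
\[
\mathcal I(X)=\int_0^he^{\bbA_xr}Xe^{\bbA_x^\top r}dr
\]
is invertible. Steps 1 and 2 hold for any choice of $f_i$, $g_i$ and $\chi$.
Step 3 then selects $f_i$ and $g_i$.

\emph{Step 1: the plant variables in terms of the fields.} Define
\[
\eta(t)=\int\Gamma(t-r)G_1\mbf w(r)dr,\qquad
\zeta(t)=\int\Gamma(t-r)G_2\mbf z(r)dr,\qquad \xi=\eta+\zeta .
\]
Then $[\eta,\eta^\dag]=T+U$ and $[\zeta,\zeta^\dag]=S+V$. The part $P_s\xi(t)$
involves only times before $t$, and $P_a\xi(t)$ only times after $t$. The
process $\xi+\xi^\#$ solves Eq.~\eqref{eq:inverse}. So, by \textbf{C1},
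\begin{equation}\label{eq:rep}
\mbf x(t)=\xi(t)+\xi(t)^\#+e^{\bbA_xt}\mbf x_0,\qquad
\mbf x_0=\mbf x(0)-\xi(0)-\xi(0)^\#,
\end{equation}
on $\Omega_\beta$. By \textbf{C4} and Eq.~\eqref{eq:perf}, every term other than
the last grows at most polynomially. Hence $P_a\mbf x_0\Omega_\beta=0$. The
variances of $P_s\mbf x_0$ are finite and do not depend on $\beta$. The last
term of Eq.~\eqref{eq:rep} is therefore an exponentially decaying transient.

Write $X(t)\simeq X'(t)$ if $\|X(t)-X'(t)\|$ is bounded by a finite sum of terms
$c'e_g(t)$ and $c''e^{-\alpha t}(1+e_g(t))$. Here $c'$, $\alpha>0$ and the test
functions $g$ depend only on the plant, while $c''$ may also depend on $\psi$.
By Eq.~\eqref{eq:eg}, this implies
\begin{equation}\label{eq:avg}
\|\Av X-\Av X'\|\le c_2\sqrt\nu+o(1),
\end{equation}
where $c_2$, like $c_3$ and $c_4$ below, depends only on the plant.

By \textbf{C2} and the first bound in Eq.~\eqref{eq:comm}, the mean commutators
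of $\xi(t)$ with $\xi(t)^\top$, $\mbf w(f^t)$ and $\mbf z(g^t)$ are $\simeq0$,
for test functions $f,g$ determined by the plant. Put
\[
\Pi(t)=\av{[\xi(t),\xi(t)^\dag]},\qquad Q(t)=\av{[\zeta(t),\eta(t)^\dag]},
\]
so that $\Pi(t)=S+T+U+V+Q(t)+Q(t)^\dag$. Substituting Eq.~\eqref{eq:rep} in
\textbf{C2} and \textbf{C3} gives
\begin{equation}\label{eq:three}
\im\Pi(t)\simeq\tfrac12\bbJ,\qquad
\av{[\xi(t),\mbf w(f^t)^*]}\simeq0,\qquad
\av{[\xi(t),\mbf z(g^t)^*]}\simeq0,
\end{equation}
for such $f$ supported in $[0,\infty)$ and $g$ supported in $(-\infty,0]$.

\emph{Step 2: the Lyapunov equation holds approximately.} By the definition of
$\Gamma$,
\[
\xi(t+h)-\int_t^{t+h}\!e^{\bbA_x(t+h-r)}G_2\mbf z(r)dr
=e^{\bbA_xh}\xi(t)+\int_t^{t+h}\!e^{\bbA_x(t+h-r)}G_1\mbf w(r)dr .
\]
Take the mean commutator of each side with its own adjoint. The cross terms are
$\simeq0$ by Eq.~\eqref{eq:three}, used at time $t+h$ on the left and at time
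$t$ on the right. Hence
\[
\Pi(t+h)+\mathcal I(G_2G_2^\dag)\simeq
e^{\bbA_xh}\Pi(t)e^{\bbA_x^\top h}+\mathcal I(G_1G_1^\dag).
\]
Let $\bar\Pi=\Av\Pi$, a Hermitian matrix. The average of $\Pi(t+h)-\Pi(t)$
telescopes, and is $O(M^{-1/2})$ by Eqs.~\eqref{eq:eg} and \eqref{eq:comm}. Also
$e^{\bbA_xh}\bar\Pi e^{\bbA_x^\top h}-\bar\Pi
=\mathcal I(\bbA_x\bar\Pi+\bar\Pi\bbA_x^\top)$. Using Eq.~\eqref{eq:avg} and
inverting $\mathcal I$, we obtain
\begin{equation}\label{eq:residual}
\|\bbA_x\bar\Pi+\bar\Pi\bbA_x^\top+G_1G_1^\dag-G_2G_2^\dag\|
+\|\im\bar\Pi-\tfrac12\bbJ\|\le c_3\sqrt\nu+o(1).
\end{equation}

The left side is the residual of the linear system that defines $\mathcal L$. If
$\mathcal L$ is empty, this residual has a positive lower bound depending only
on the plant. Taking $\chi=0$ gives such a bound for $\lambda$, and
Eq.~\eqref{eq:floor} follows. Assume from now on that $\mathcal L$ is not empty.
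The distance from $\bar\Pi$ to $\mathcal L$ is then at most a constant times the
residual.

Next we determine the blocks of $Q$. Condition \textbf{C3} gives
$P_sQP_a^\top=0$, and hence $P_aQ(t)P_s^\top=P_a\Pi(t)P_s^\top$. Applying
Eq.~\eqref{eq:three} to the entries of $P_a\eta(t)$ and $P_s\zeta(t)$ gives
$P_aQP_a^\top\simeq-T$ and $P_sQP_s^\top\simeq-V$. Consequently
\begin{equation}\label{eq:dist}
\operatorname{dist}(\Av Q,\mathcal Q)\le c_4\sqrt\nu+o(1),\qquad
\mathcal Q=\{P_a\Pi P_s^\top-T-V:\ \Pi\in\mathcal L\}.
\end{equation}

\emph{Step 3: choice of the test functions.} Consider the compact convex set
\[
\mathcal B=\{(S+V)^{1/2}X(T+U)^{1/2}:\ \|X\|\le\sigma\},
\]
where $\|X\|$ is the operator norm. We claim that it does not meet $\mathcal Q$.
If $Q=P_a\Pi P_s^\top-T-V$ belonged to $\mathcal B$, then for all vectors $p,q$,
\[
\sigma p^\dag(S+V)p+\sigma q^\dag(T+U)q+2\re(p^\dag Qq)\ge0 .
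\]
For $p=(P_a+\sigma^{-1}P_s)^\top d$ and $q=(P_s+\sigma^{-1}P_a)^\top d$, the
left side equals
\[
d^\dag\bigl[\sigma(S+U)-\sigma^{-1}(T+V)
+P_a\Pi P_s^\top+P_s\Pi P_a^\top\bigr]d=d^\dag\Pi_\sigma d .
\]
As $d$ is arbitrary, $\Pi_\sigma\ge0$, which contradicts $\sigma<\gamma_0$.

The affine set $\mathcal Q$ can thus be strictly separated from $\mathcal B$ by
a functional $Q\mapsto\re\tr(\Psi^\dag Q)$. This functional is constant on
$\mathcal Q$. Since $0\in\mathcal B$, we may scale it so that the constant is
$\sigma$. Its maximum on $\mathcal B$ is then less than $\sigma$, so
$(S+V)^{1/2}\Psi(T+U)^{1/2}$ has trace norm less than one. This remains true if
a small positive multiple of $I$ is added to $S+V$ and $T+U$. A singular value
decomposition of the resulting matrix yields
\[
\Psi=\sum_ip_iq_i^\dag,\qquad \sum_ip_i^\dag(S+V)p_i\le1,\qquad
\sum_iq_i^\dag(T+U)q_i\le1 .
\]
Put $g_i(r)=G_2^\dag\Gamma(-r)^\top p_i$ and
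$f_i(r)=G_1^\dag\Gamma(-r)^\top q_i$. These test functions satisfy
Eq.~\eqref{eq:unit} and depend only on the plant and $\sigma$. Moreover,
$\mbf z(g_i^t)=p_i^\dag\zeta(t)$ and $\mbf w(f_i^t)=q_i^\dag\eta(t)$, so
$\mathcal J=\re\tr(\Psi^\dag\Av Q)$. Eq.~\eqref{eq:dist} now gives
Eq.~\eqref{eq:J}, with $c_1$ depending only on the plant and $\sigma$.
Lemma~\ref{lem:response} completes the proof.
\end{proof}

Whether any noiseless attenuation is possible is decided by Eq.~\eqref{eq:lyap}
and the subspace $\mathcal C$ alone.

\begin{cor}\label{cor:uncertainty}
Let Assumption A hold. Some admissible controller is noiseless at a level
$\gamma<1$ if and only if some $\Pi\in\mathcal L$ is positive semidefinite with
range $\mathcal C$. If $(\bbA_x,[G_1\ G_2])$ is controllable, this is the strict
uncertainty relation $\re\Pi+\frac\imath2\bbJ>0$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, such a controller exists if and only if
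$\gamma_0<1$. In that case apply Lemma~\ref{lem:range} with $\gamma=1$.
Conversely, if $\Pi\ge0$ has range $\mathcal C$, it dominates a positive
multiple of $S+T+U+V$. Hence $\Pi_\gamma\ge0$ for some $\gamma<1$.
\end{proof}

\section{Noiseless coherent feedback $H^\infty$ control: the passive case}
\label{sec:passive}

In this section the plant itself has the form \eqref{eq:passive}, with $\mbf u$
and $\mbf y$ in place of $\mbf v$ and $\tilde{\mbf u}$. Its open-loop transfer
matrices to $\mbf z$ are
\[
F_w=-B_2^\dag(sI-A)^{-1}B_1,\qquad F_u=I-B_2^\dag(sI-A)^{-1}B_2 .
\]
We call an admissible controller \emph{classical} if $\mbf u=\mbf v+\mbf d$.
Here $\mbf v$ is a vacuum field on $\mathfrak K$, and $\mbf d$ is a locally
square integrable process of mutually commuting normal operators. The signal
$\mbf d$ may be any causal function of a measurement record of $\mbf y$, such as
a homodyne, heterodyne or photon counting record.

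\begin{thm}\label{thm:passive}
Let the plant be passive and satisfy Assumption A.
\begin{itemize}
\item[(i)] We have $\gamma_0<1$. Every level $\gamma>\gamma_0$ is achieved
noiselessly by a controller \eqref{eq:controller} with at most $n$ oscillators.
No admissible controller has gain less than $\gamma_0$, whatever its noise flux.
\item[(ii)] The plant is Hurwitz stable. For every $\sigma<\|F_w\|_\infty$ there
is $c>0$, depending only on the plant and $\sigma$, such that every classical
controller with gain $\gamma$ and noise flux $\lambda$ satisfies
$\gamma+c\sqrt\lambda\ge\sigma$. In particular, none is noiseless below the
open-loop level $\|F_w\|_\infty$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Here $\mbf x=E_0\mbf a+E_0^\#\mbf a^\#$ with
$E_0=\frac1{\sqrt2}\left[\begin{smallmatrix}I\\-\imath I\end{smallmatrix}\right]$,
and Eq.~\eqref{eq:embed} holds with $E=E_0$. So
$\Pi_0=E_0E_0^\dag=\frac12(I+\imath\bbJ)$ belongs to $\mathcal L$, and its range
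contains $\mathcal C$. As in Corollary~\ref{cor:uncertainty}, $\gamma_0<1$.
Since $m\le n$, Theorem~\ref{thm:main}(i) gives the controller.

For the last claim, note that $\xi$ takes values in the range of the projection
$\Pi_0$, and that $\Pi_0E_0^\#=0$. By Eq.~\eqref{eq:rep}, $\xi(t)$ equals
$\Pi_0\mbf x(t)=E_0\mbf a(t)$ up to the transient. Hence Eq.~\eqref{eq:three}
holds with transient errors only, and Eq.~\eqref{eq:J} holds with $c_1=0$.
Lemma~\ref{lem:response} gives $\sigma\le\gamma$ for every $\sigma<\gamma_0$.

(ii) If $A$ were not Hurwitz, Eq.~\eqref{eq:PRpassive} would give an eigenvector
$p$ with imaginary eigenvalue and $B^\dag p=0$. Then $E_0p$ would violate
Assumption A.

Choose bounded functions $f,g$ of unit norm, compactly supported in
$[0,\infty)$, with $\re\av{g,F_wf}\ge\sigma$. Let $h=1$. In the time domain,
\[
\mbf z=F_w\mbf w+F_u\mbf v+F_u\mbf d-B_2^\dag e^{At}\mbf a(0).
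\]
Let $\mbf n(t)$ be the contribution of $F_u\mbf d$ to $\mbf z(g^t)$, minus its
mean. The centered contributions of $\mbf w$ and $\mbf v$ annihilate
$\Omega_\beta$. Hence $\|\mbf n(t)\Omega_\beta\|\le e_g(t)+c''e^{-\alpha t}$.
Since $\mbf n(t)$ is normal, $\mbf n(t)^*\Omega_\beta$ has the same norm. Both
$\mbf v$ and $\mbf a(0)$ commute with $\mbf w^\#$, so
\[
\bigl|\av{[\mbf z(g^t),\mbf w(f^t)^*]}-\av{g,F_wf}\bigr|
=\bigl|\av{[\mbf n(t),\mbf w(f^t)^*]}\bigr|
\le\|\mbf n(t)^*\Omega_\beta\|\le e_g(t)+c''e^{-\alpha t}.
\]
By Eq.~\eqref{eq:eg}, Eq.~\eqref{eq:J} holds with $c_1=c_g$, and
Lemma~\ref{lem:response} applies.
\end{proof}

\section{Examples}\label{sec:examples}

We revisit the two devices of Ref.~\cite{ZP26}, and then give a third in which
the absence of noise has a large cost.

\subsection{Example 1: empty cavity}

Let one mode be coupled to $\mbf w$ at rate $\kappa_w>0$ and to $\mbf u$ at rate
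$\kappa_u>\kappa_w$, and put $\delta=\kappa_u-\kappa_w$. Then
$\bbA_x=\frac\delta2I$, $U=V=0$, $S=\kappa_u\Pi_0/\delta$ and
$T=\kappa_w\Pi_0/\delta$. Hence
\[
\gamma_0=\sqrt{\frac{\kappa_w}{\kappa_u}},\qquad
\|F_w\|_\infty=\frac{2\sqrt{\kappa_w\kappa_u}}{\kappa_w+\kappa_u}>\gamma_0 .
\]
By Theorem~\ref{thm:passive}, every level above $\gamma_0$ is achieved
noiselessly with at most one controller oscillator. The higher level found in
Ref.~\cite{ZP26} results from imposing realizability on the central controller
in fixed coordinates, and is not intrinsic. For $\kappa_w\ll\kappa_u$, the
worst-case photon gain of any noiseless classical controller is at least about
four times the coherent optimum $\gamma_0^2$.

\subsection{Example 2: degenerate parametric amplifier}

Add a pump of strength $\epsilon>0$, $\epsilon\ne\delta$, to the same cavity.
Then $\bbA_x=\frac12\diag(\delta+\epsilon,\delta-\epsilon)$, and
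Eq.~\eqref{eq:lyap} has the unique solution
\[
\Pi=\frac12\begin{bmatrix}\frac{\delta}{\delta+\epsilon}&\imath\\
-\imath&\frac{\delta}{\delta-\epsilon}\end{bmatrix}.
\]

If $\epsilon<\delta$, then $\Pi>0$, $U=V=0$, $S=\kappa_u\Pi/\delta$ and
$T=\kappa_w\Pi/\delta$. So $\gamma_0=\sqrt{\kappa_w/\kappa_u}$. The parametric
noise can be removed from $\mbf z$ entirely, at the same attenuation level as
without the pump.

If $\epsilon>\delta$, the $(2,2)$ entry of $\Pi_\gamma$ is
$(\gamma\kappa_w-\kappa_u/\gamma)/(2\epsilon-2\delta)$. So
$\gamma_0\ge\sqrt{\kappa_u/\kappa_w}>1$. By Theorem~\ref{thm:main}(ii), all
admissible controllers share a positive noise floor, however large the gain is
allowed to be. The transition occurs at $\epsilon=\kappa_u-\kappa_w$, below the
instability threshold $\kappa_u+\kappa_w$.

\subsection{Example 3: oscillator with a counter-rotating coupling}

Let the Hamiltonian be $\omega_0\mbf a^*\mbf a$ with $\omega_0>0$. Let the
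couplings to $\mbf w$ and $\mbf u$ be $\sqrt{\kappa_w}\,\mbf a$ and
$\sqrt{\kappa_-}\,\mbf a+\sqrt{\kappa_+}\,\mbf a^*$. Assume that the three rates
are positive and that $\delta=\kappa_--\kappa_+-\kappa_w>0$. In the coordinates
$(\mbf a,\mbf a^*)$, which are unitarily related to $\mbf x$, the matrix
$\bbA_x$ becomes $\diag(\frac\delta2-\imath\omega_0,\frac\delta2+\imath\omega_0)$.
Thus $U=V=0$ and
\[
S=\begin{bmatrix}\frac{\kappa_-}\delta&
-\frac{\sqrt{\kappa_-\kappa_+}}{\delta-2\imath\omega_0}\\[3pt]
-\frac{\sqrt{\kappa_-\kappa_+}}{\delta+2\imath\omega_0}&
\frac{\kappa_+}\delta\end{bmatrix},\qquad
T=\begin{bmatrix}\frac{\kappa_w}\delta&0\\0&0\end{bmatrix}.
\]
The noiseless condition is $\gamma^2S\ge T$. The standard design
\cite{JNP08,ZP26} needs only $\gamma^2\re S>\re T$ in quadrature coordinates,
that is, $\gamma>\gamma_{\rm std}$. With $r=\delta/\sqrt{\delta^2+4\omega_0^2}$,
\[
\gamma_0^2=\frac{\kappa_w}{\kappa_-}\Bigl(1+\frac{\delta^2}{4\omega_0^2}\Bigr),
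\qquad
\gamma_{\rm std}^2=\frac{\kappa_w}{\kappa_-+\kappa_+-2r\sqrt{\kappa_-\kappa_+}} .
\]
As $\omega_0\to0$, $\gamma_0$ tends to infinity, while $\gamma_{\rm std}$ stays
below $\sqrt{\kappa_w}/(\sqrt{\kappa_-}-\sqrt{\kappa_+})$. By taking $\kappa_w$
small and adjusting $\omega_0$, one can give $\gamma_0$ any positive value while
making $\gamma_{\rm std}$ arbitrarily small.

For instance, let $\kappa_w=\kappa_+=1$ and $\kappa_-=100$. Then
$\gamma_{\rm std}<1/9$ for all $\omega_0$. In contrast, $\gamma_0\approx0.50$ at
$\omega_0=10$, and no noiseless controller exists for $\omega_0<4.9$.

\section{Conclusions}\label{sec:conclusions}

For linear quantum plants in the disturbance feedforward configuration with no
imaginary zeros, five Lyapunov equations determine a threshold $\gamma_0$ for
disturbance attenuation without excess noise. If $\gamma_0<1$, linear coherent
controllers of at most three times the plant order approach it, and no
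admissible controller passes it without a positive noise flux. If $\gamma_0>1$,
noise is unavoidable at every level. The boundary case
$\gamma_0=\min\{\gamma,1\}$ is not decided here, and the order bound is not
claimed to be minimal. The exact height of the noise floor, and the extension to
plants with loss channels, are left for further study.

\end{document}
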